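# The optimal size of kidney exchange formulations that attain the cycle bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cycle formulation of the kidney exchange problem has a strong linear relaxation, but its size is exponential in the maximum cycle length $k$. For $n$ patient–donor pairs, the position-indexed edge formulation gives the same bound with $O(kn^3)$ variables. We present a formulation that gives it with $O(n^3\log k)$ variables. We prove that this is optimal up to an absolute constant, for every $k\ge3$ and all $n$ sufficiently large in terms of $k$. The lower bound covers every linear formulation whose constraints do not depend on the arc weights and whose bound is at least as tight for all nonnegative weights. For fixed $k\ge3$ and graphs with $m$ arcs, $n\le m\le n^2$, we show that the optimal worst-case size of such a formulation has order $\min\{nm,\,m^{2-1/\lceil k/2\rceil}\}$.

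*Keywords:* kidney exchange, integer programming, extended formulations, linear relaxation.

## 1. Introduction

A kidney exchange program lets patients with willing but incompatible donors trade donors along cycles. The operations of a cycle take place together, so its length is limited to some number $k$. Choosing the best set of disjoint cycles is the *Kidney Exchange Problem* (KEP), which is usually solved by integer programming.

Constantino, Klimentova, Viana and Rais [1] gave the first formulations of polynomial size. The stronger one, the extended edge formulation, has $O(n^3)$ variables for $n$ pairs, whatever the value of $k$. Their main comparison [1, Theorem 2] shows that its linear relaxation is dominated by that of the exponentially large cycle formulation. Dickerson et al. [4] later matched the cycle bound with $O(kn^3)$ variables.

This paper determines how large a formulation must be to match that bound. We consider formulations whose constraints do not depend on the arc weights, and we require a bound at least as tight as the cycle bound for all nonnegative weights. The results are the following.

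- Size $O(n^3\log k)$ suffices for all $n$ and $k$ (Theorem 1).
- Size $\Omega(n^3\log k)$ is necessary in the worst case, with an absolute constant, when $k\ge3$ and $n\ge n_0(k)$ (Theorem 4). Size $\Omega(n^3)$ is necessary throughout the range $3\le k\le n/4$ (Theorem 3).
- For fixed $k\ge3$ and $m$ arcs, $n\le m\le n^2$, the optimal worst-case size has order $\min\{nm,m^{2-1/\lceil k/2\rceil}\}$ (Theorem 2).

In particular, the weakness of the models of [1] cannot be repaired at their size: no formulation of size $O(n^3)$, uniformly in $k$, attains the cycle bound.

Section 2 reviews related work and Section 3 fixes the definitions. The new formulation is in Section 4. Sections 5 and 6 contain the lower bounds, and Section 7 concludes.

## 2. Literature review

### 2.1. Formulations

The edge and cycle formulations come from [2, 3]. The extended edge formulation [1] uses one copy of the graph for each possible lowest-numbered vertex of a cycle. The position-indexed edge formulation (PIEF) [4] also records the position of each arc in its cycle. The half-cycle formulation [5] has a variable for each half of a cycle, so its size is still exponential in $k$. These models are surveyed in [6]. To our knowledge, the $O(knm)$ size of PIEF was the best known for a model that attains the cycle bound with unrestricted $k$.

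### 2.2. Techniques

Repeated squaring is a known way to detect short negative cycles [7], and dynamic programs are known to yield linear programs [8]. Section 4 combines these two ideas. The exponent $2-1/\lceil k/2\rceil$ appears in the cycle detection algorithm of [9] and in the conditional running time lower bounds of [10]. From [10] we borrow the encoding of variables on intervals of a cycle.

Our lower bounds are unconditional. They use Yannakakis' factorization argument [11], the function $(\sum_j b_j-1)^2$ from [12], and the sunflower argument of Erdős and Rado [14]. Planting a signed distribution at random follows [13], and sunflowers were used for a related purpose in [15]. The recent bound for spanning trees in [16] also chooses the hard solutions after the factorization has been fixed, as we do in Section 6.

## 3. Problem definition and formulations

Let $G=(V,A)$ be a directed graph without loops or parallel arcs, with weights $w\in\mathbb R^A_{\ge0}$. A cycle is *short* if it has at most $k$ arcs, and $\mathcal C(k)$ is the set of short cycles. An *exchange* is a set of vertex-disjoint short cycles. The KEP asks for an exchange of maximum weight. The *cycle bound* is the value of

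$$\max\Big\{\sum_{c\in\mathcal C(k)}w(c)z_c:\ \sum_{c\ni i}z_c\le1\ \ (i\in V),\ \ z\ge0\Big\}.\tag{1}$$

Since only linear relaxations are compared, we describe a *formulation* by a polyhedron $Q$ and an affine map $\pi:Q\to\mathbb R^A$ whose image contains the incidence vector of every exchange. Both may depend on $G$ and $k$, but not on $w$. The *size* is the number of inequalities describing $Q$, including bounds on variables. The formulation *dominates the cycle formulation* if, for every $w\ge0$, the maximum of $w\cdot\pi(y)$ over $Q$ is at most the cycle bound.

Let $\sigma(n,m,k)$ be the least $R$ such that every graph with at most $n$ vertices and at most $m$ arcs has a dominating formulation of size at most $R$. Put $\sigma(n,k)=\sigma(n,n^2,k)$. Logarithms are binary.

## 4. New compact formulation

We split an integer $\ell>1$ as $\ell'+\ell''$, where $(\ell',\ell'')=(\ell/2,\ell/2)$ for even $\ell$ and $(\ell',\ell'')=(\ell-1,1)$ for odd $\ell$. Let $\Lambda$ be the set of integers reached from $k$ by repeated splitting, including $k$. Then $|\Lambda|\le1+2\log k$.

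For $\ell\in\Lambda\setminus\{1\}$, a variable $y^\ell_{ihj}$ represents a walk from $i$ to $j$ made of at most $\ell'$ arcs from $i$ to $h$ and at most $\ell''$ arcs from $h$ to $j$. For $\ell<k$ it exists when $i\ne j$, and for $\ell=k$ when $i=j\ne h$. All other such symbols are zero. For $i\ne j$ and $\ell<k$, the amount of walks from $i$ to $j$ requested at length $\ell$ is

$$r^\ell_{ij}=\sum_{p:\,p'=\ell}\ \sum_h y^p_{ijh}+\sum_{p:\,p''=\ell}\ \sum_h y^p_{hij},$$

where $p$ ranges over $\Lambda\setminus\{1\}$. Put $x_{ij}=0$ for $(i,j)\notin A$. The *doubling formulation* maximizes $w\cdot x$ subject to

$$\begin{aligned}
\sum_h y^\ell_{ihj}&=r^\ell_{ij} && i\ne j,\ \ell\in\Lambda\setminus\{1,k\},&&\text{(2a)}\\
x_{ij}&=r^1_{ij} && i\ne j,&&\text{(2b)}\\
\sum_j x_{ij}&\le1 && i\in V,&&\text{(2c)}
\end{aligned}$$

with $y\ge0$ and $x$ binary. It has $O(n^3\log k)$ variables and $O(n^2\log k)$ constraints apart from nonnegativity. Only the $m$ arc variables are integer.

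**Theorem 1.** *For $k\ge2$, the doubling formulation models the KEP and its linear relaxation gives exactly the cycle bound. Hence $\sigma(n,k)=O(n^3\log k)$.*

*Proof.* We show that the feasible vectors $x$ of the relaxation are exactly the vectors $x_{ij}=\sum_{c\ni(i,j)}z_c$ with $z$ feasible in (1).

Given $z$, cut each short cycle into two nonempty paths with at most $k'$ and $k''$ arcs. Recursively, cut each nonempty path of allowed length $\ell>1$ into two possibly empty paths of allowed lengths $\ell'$ and $\ell''$. Add $z_c$ to the variable describing each cut of $c$. The result satisfies (2).

Conversely, let $(x,y)$ satisfy (2). Whenever $r^\ell_{ij}>0$, define a random walk from $i$ to $j$ with at most $\ell$ arcs. For $\ell=1$ it is the arc $(i,j)$, which exists by (2b). For $\ell>1$, choose $h$ with probability $y^\ell_{ihj}/r^\ell_{ij}$ and join the walks for $(\ell',i,h)$ and $(\ell'',h,j)$. A piece with equal ends is taken to be empty.

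Give mass $y^k_{ihi}$ to the closed walk that joins $(k',i,h)$ and $(k'',h,i)$. By downward induction on $\ell$, the expected total mass with which $(\ell,i,j)$ is called is $r^\ell_{ij}$. So $x$ is a nonnegative combination of closed walks with at most $k$ arcs, and hence of short cycles. By (2c), the coefficients are feasible in (1).

Finally, a binary $x$ is a circulation with out-degrees at most one, and so is a union of disjoint cycles. These are the only cycles in its support, so they are all short. □

## 5. Lower bounds and comparison with the known models

### 5.1. Two tools

Call $f\in\mathbb R^A$ *admissible* if $f(c)\ge0$ for all short cycles $c$. A *factorization* for $G$ is a family $g_1,\dots,g_R:\mathcal C(k)\to\mathbb R_{\ge0}$ such that every admissible $f$ satisfies

$$f(c)=\sum_s\lambda_sg_s(c)\qquad(c\in\mathcal C(k))\tag{3}$$

for some $\lambda\ge0$. Let $S_s$ be the support of $g_s$. If $f$ vanishes on some cycle of $S_s$, then $\lambda_s=0$.

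Let $G^+$ be obtained from $G$ by joining each vertex to a new partner by a 2-cycle.

**Lemma 1.** *A formulation of size $R$ for $G^+$ that dominates the cycle formulation gives a factorization for $G$ with $R$ members.*

*Proof.* For each short cycle $c$ of $G$, complete $c$ to an exchange using the new 2-cycles at all other vertices of $V$. Fix a point of $Q$ representing this exchange, and let $g_s(c)$ be its slack in inequality $s$.

Given an admissible $f$, take a large $M$. Put $w=M-f\ge0$ on $A$ and $w=M/2$ on the new arcs. Each short cycle has weight at most $M$ times its number of vertices in $V$. Hence $w\cdot\pi(y)\le M|V|$ on $Q$, with equality for the exchange made of all the new 2-cycles. By linear programming duality, $M|V|-w\cdot\pi(y)$ is a nonnegative combination of the slacks on $Q$. At the point chosen for $c$, its value is $f(c)$. □

Let $S$ be a set of sequences of length $K$, each with distinct entries. A *partial sequence* $X$ prescribes the entries at $|X|$ positions. A *$t$-sunflower with kernel $X$* consists of $t$ members of $S$ that extend $X$ and whose sets of remaining entries are pairwise disjoint.

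**Lemma 2.** *Let $t\ge2$. If $|X|<K$ and $X$ is not the kernel of a $t$-sunflower, then the members extending $X$ are covered by at most $K^2t$ extensions of $X$ by one entry. In particular, a set with no $t$-sunflower has at most $(K^2t)^K$ members.*

*Proof.* A maximal sunflower with kernel $X$ has fewer than $Kt$ entries outside $X$. Every member extending $X$ has one of them in a position outside $X$. For the last statement, iterate from the empty partial sequence. □

We refer to this iteration as *branching*.

### 5.2. Fixed maximum cycle length

**Theorem 2.** *Fix $k\ge3$ and let $\rho=\lceil k/2\rceil$. For large $n$ and $n\le m\le n^2$,*
$$\sigma(n,m,k)=\Theta_k\big(\min\{nm,\ m^{2-1/\rho}\}\big).$$

*Proof. Upper bound.* We use the reduced PIEF [4, Section 3.2.1], with vertices numbered by nonincreasing total degree. This order was proposed in [4] as a heuristic. Let $d^l$ denote distance in the subgraph induced by $\{i:i\ge l\}$. The model keeps a variable for copy $l$, arc $(i,j)$ and position $p\le k$ only if $d^l_{li}<p$ and $d^l_{jl}\le k-p$. Its inequalities are nonnegativity and $n$ capacity constraints. It represents every exchange, and it dominates the cycle formulation by [4, Theorem 3.1].

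An arc used in copy $l$ has $\min\{d^l_{li},d^l_{jl}\}\le\rho-1$, and all degrees in that copy are at most $\deg l$. So the copy uses at most
$$\min\{m,\,4(\deg l)^\rho\}\le2m^{1-1/\rho}\deg l$$
arcs. Summing over $l$ gives size $O(k\min\{nm,m^{2-1/\rho}\})$.

*Lower bound.* Put $q=2\rho-1$, and take integers with $2\le d\le N\le d^{\rho-1}$. Let $G$ have layers $\{i\}\times\mathbb Z_N$, $i\in\mathbb Z_q$, and arcs $(i,x)\to(i+1,dx+a)$ for $0\le a<d$. We show that every factorization has $\Omega_k(N^2d)$ members.

The short cycles are those with one vertex in each layer, and we view them as sequences of length $q$. Two vertices $a$ layers apart are joined by $\lfloor d^a/N\rfloor$ or $\lceil d^a/N\rceil$ paths with $a$ arcs. In particular there are at least $d^q/2$ short cycles.

Let $I_j=\{j,\dots,j+\rho-2\}\subseteq\mathbb Z_q$. A partial sequence is *blocking* if its positions meet every $I_j$. Its cyclic gaps $a_1,a_2,\dots$ are then at most $\rho-1$ and sum to $2\rho-1$. With $\delta=\log_dN\in[1,\rho-1]$, we have $\sum_i\min\{\delta,a_i\}\ge2\delta+1$. Indeed:

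- if no gap exceeds $\delta$, the sum is $2\rho-1$;
- if exactly one does, the sum is at least $\delta+\rho$;
- if at least two do, there is also a third gap.

Hence the number of cycles extending a blocking partial sequence is at most
$$\prod_i\frac{2d^{a_i}}{\min\{N,d^{a_i}\}}\le\Delta:=\frac{2^qd^q}{N^2d}.$$
Branch until the partial sequence is blocking. This shows that any set of more than $(q^2t)^q\Delta$ cycles contains a $t$-sunflower whose kernel is not blocking.

Give each vertex of layer $i$ an independent uniform bit $b_j$ for every $j$ with $i\in I_j$. A cycle is *consistent* if its vertices agree on each bit. Any two intervals $I_j$ meet or are adjacent. So each term of $(\sum_jb_j-1)^2$ can be evaluated on the arcs between two fixed consecutive layers. Add a large penalty to each arc whose ends disagree on a bit. This gives an admissible $f$ that equals $(\sum_jb_j-1)^2$ on consistent cycles.

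A cycle is *special* if all bits on its vertices are zero. This has probability $p=2^{-q(\rho-1)}$ and implies $f(c)=1$. For $c\in S_s$, let $P_s(c)$ be the probability that $c$ is special and $f>0$ throughout $S_s$.

Suppose $c$ belongs to a $t$-sunflower in $S_s$ whose kernel misses $I_j$, and condition on $c$ being special. Each other member is then, independently and with probability at least $p$, consistent with $b_j=1$ and all other bits zero. In that case $f$ vanishes on it. Thus $P_s(c)\le(1-p)^{t-1}$. It follows that at most $(q^2t)^q\Delta$ cycles of $S_s$ exceed this probability, and so
$$\sum_{c\in S_s}P_s(c)\le\sum_{t\ge2}(q^2t)^q\Delta(1-p)^{t-2}=O_k(\Delta).$$
By (3), every special cycle lies in some $S_s$ on which $f>0$. Therefore $pd^q/2\le R\cdot O_k(\Delta)$, that is, $R=\Omega_k(N^2d)$.

Finally let $\nu=\min\{n,m^{1-1/\rho}\}$, so that $m/\nu\le\nu\le(m/\nu)^{\rho-1}$. Choose $d=\lfloor m/(2q\nu)\rfloor$ and $N=\min\{\lfloor\nu/(2q)\rfloor,d^{\rho-1}\}$. Then $G^+$ has at most $n$ vertices and $m$ arcs, and $N^2d=\Omega_k(\nu m)$. Lemma 1 completes the proof. □

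**Remark 1.** *The lower bound of Theorem 2 also holds for formulations that only dominate the reduced extended edge formulation of [1].*

*Proof.* Copy $l$ of that model carries a circulation on arcs that lie on closed walks through $l$ of length at most $k$. In the graph $G^+$ above, such a walk is a $q$-cycle or stays on the new 2-cycle at $l$. So every cycle in copy $l$ is short, and the model's bound is at most the cycle bound. □

### 5.3. Growing maximum cycle length

**Theorem 3.** *For large $n$ and $3\le k\le n/4$, $\sigma(n,k)=\Omega(n^3)$, with an absolute constant.*

*Proof.* Take the preceding graph for maximum cycle length 3, with $d=N=\lfloor n/40\rfloor$. Its factorizations have $\Omega(N^3)$ members. Put $h=\lfloor k/2\rfloor$ and replace the first layer by $\lceil N/h\rceil$ directed paths, each with vertices $1,\dots,k-3+h$. Assign to each old vertex its own pair consisting of a path and a number $p\le h$. Its incoming arcs now enter vertex $p$ of that path, and its outgoing arcs leave vertex $p+k-3$.

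One round through the layers, entering a path at $p$ and leaving at $p'+k-3$, has $k+p'-p>k/2$ arcs. So a short cycle makes one round and has $p'\le p$. Those with $p'=p$ correspond to the old triangles.

Extend an admissible weighting of the old graph by giving the path arcs weight zero, adding $Mp$ on entry and adding $-Mp'$ on exit. For large $M$ the extension is admissible, and it preserves the weights of the old triangles. A factorization for the new graph therefore restricts to one for the old graph. The new $G^+$ has at most $10N+3k\le n$ vertices, so Lemma 1 applies. □

## 6. Optimality of the doubling formulation

**Theorem 4.** *There is an absolute constant $c_0>0$ such that $\sigma(n,k)\ge c_0n^3\log k$ for every $k\ge3$ and every $n\ge n_0(k)$.*

By Theorem 3 we may assume $k\ge8$. By Lemma 1 it suffices to bound factorizations for the complete directed graph on $V$, $|V|=n$. We use only cycles of length exactly $k$, written as sequences in $V^k$.

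A *marked triple* $\tau=(u_1,u_2,u_3;a_1,a_2,a_3)$ consists of three distinct vertices and three positive *gaps* with sum $k$. The vertex $u_h$ has *role* $h$, with roles taken modulo 3. A cycle *contains* $\tau$ if it goes from $u_h$ to $u_{h+1}$ in $a_h$ arcs for each $h$.

A *scale* is a power of two $L$ with $2\le L\le k/4$. There are at least $(\log k)/4$ scales. The triple is *$L$-critical* if
$$a_1<L,\qquad a_2<L,\qquad a_1+a_2\ge L.$$
A triple is critical for at most one scale. A critical triple has $a_3>k/2$, so its roles are determined by its positions on a cycle.

The proof shows that each $g_s$ can serve only $O(1)$ critical triples on average (Section 6.1), while each scale needs $\Omega(n^3)$ triples served (Sections 6.2 and 6.3).

### 6.1. Cancelling marked triples

All constants in this subsection are independent of $k$. Write $\|x\|$ for the distance from $x$ to the nearest integer. Choose, in this order:

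- an integer $J_0$ such that $F(x)=\cos^{2J_0}(\pi x)$ has mean less than $1/9$;
- $\eta\in(0,1/4)$ such that $F(x)\ge1/2$ whenever $\|x\|\le2\eta$;
- an integer $J\ge1$ with $\cos^{2J}(\pi\eta/2)\le\beta:=1/(4(2J+1)^2)$.

Put $K=3+(2J+1)^2$. Call $x$ *near* if $\|x\|\le\eta$ and *far* if $\|x\|>2\eta$.

Let $\Gamma$ be a product of copies of $\mathbb R/\mathbb Z$, arranged in twelve blocks of $3K+1$ coordinates. The blocks are indexed by $(i,j)\in\{1,2,3\}\times\{0,1,2,3\}$. Let $U_{ij}$ consist of the points whose coordinates, with at most $K$ exceptions in total, are far in block $(i,j)$ and near elsewhere. These sets are disjoint and avoid $0$. They have the following property.

> **(P)** If three points of $\{0\}\cup\bigcup U_{ij}$ sum to zero, no $U_{ij}$ contains exactly one of them.

Otherwise, at a coordinate of block $(i,j)$ that is exceptional for none of the three, one far and two near numbers would sum to zero.

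For $i,h\in\{1,2,3\}$, $\gamma\in\Gamma$ and $d\in\mathbb Z$, define
$$\omega_{ih}(\gamma,d)=\begin{cases}
2&\text{if }\gamma=0,\text{ or if }\gamma\in U_{i0}\text{ and }d\le0,\\
-1&\text{if }\gamma\in U_{ij}\text{ with }j\notin\{0,h\},\text{ or if }\gamma\in U_{i0}\text{ and }d>0,\\
\infty&\text{otherwise.}
\end{cases}$$
Then
$$\sum_h\omega_{ih}(\gamma_h,d_h)\ge0\quad\text{whenever }\sum_h\gamma_h=0\text{ and }\sum_hd_h=0.\tag{4}$$
Indeed, three values $-1$ would put all $\gamma_h$ in one set $U_{ij}$, by (P). The term $h=j$ excludes $j\ne0$, and $\sum d_h=0$ excludes $j=0$.

Let $e_{ij}\in U_{ij}$ be $1/2$ on block $(i,j)$ and $0$ elsewhere. The *offsets* are $0$ and the points $e_{ij}$. Choose $\theta\in\Gamma$ uniformly. Independently give each vertex of $V$ a uniform colour from this list: *free*, $\xi_1,\xi_2,\xi_3$, and the pairs $(h,o)$ of a role and an offset.

Consider marked triples $\tau,\tau'$ such that each $u'_h$ either equals $u_h$ or is *new*, meaning that it is not a vertex of $\tau$. Put $d_h=a'_h-a_h$. We say that $\tau'$ *$i$-cancels* $\tau$ in either of the following cases.

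- **(A)** For some $h$, the vertices $u'_h,u'_{h+1}$ are new and have colours $\xi_1,\xi_2$. The third vertex is unchanged or has colour $\xi_3$.
- **(B)** At most one vertex $u'_h$ is new, and its colour has the form $(h,o_h)$. With offset zero in the unchanged roles,
$$\sum_h\omega_{ih}(d_h\theta+o_{h+1}-o_h,\ d_h)=0.$$

A member $\tau$ of a set $T$ *survives in $T$* if, for some $i$, no member of $T$ $i$-cancels it.

**Lemma 3.** *For every set $T$ of marked triples, the expected number of survivors is at most an absolute constant $C_0$.*

*Proof.* Encode a triple as a sequence of length $K$. It lists the three vertices and then the values $\nu_1a_1+\nu_2a_2$ for integers $|\nu_1|,|\nu_2|\le J$, each value tagged with its position.

We claim that every $t$-sunflower has a member that survives with probability at most $Ct^{-K-1}$, for an absolute $C$. By Lemma 2, at most $(K^2t)^K$ members of $T$ then have a larger survival probability. Summing over $t=2,4,8,\dots$ proves the lemma.

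In a sunflower, each entry is either constant or different in all members. We choose a member $\tau$ and bound the failure probability for each $i$.

If at least two vertices vary, choose any $\tau$. The other members satisfy (A) independently, each with constant probability. The failure probability is $e^{-\Omega(t)}$.

If only the vertex in role $h$ varies and the gaps are constant, again choose any $\tau$. A member whose new vertex has colour $(h,e_{i,h+1})$ satisfies (B), with values $-1,-1,2$. The same estimate follows.

In the remaining case, at most one vertex varies and the gaps are not all constant. Then at most one gap is constant. If $a_j$ is constant, choose any $\tau$ and let $P$ consist of the other members. If no gap is constant, put $j=0$. Of any two members, exactly one then exceeds the other in two gaps. Choose $\tau$ so that at least $(t-1)/2$ members exceed it in two gaps, and let these form $P$.

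If the vertex in role $h$ varies, keep in $P$ only the members whose new vertex has colour $(h,0)$. Except with probability $e^{-\Omega(t)}$, we still have $|P|=\Omega(t)$.

Each form $\nu_1d_1+\nu_2d_2$ with $|\nu_1|,|\nu_2|\le J$ is identically zero or injective on $P$. If an integer function $\lambda$ is injective on $P$ and $x\in\mathbb R/\mathbb Z$ is uniform, the average of $e^{2\pi\sqrt{-1}\,\lambda x}$ over $P$ has mean square $1/|P|$. By Chebyshev's inequality, both statements below hold with probability $1-O(1/|P|)$.

1. *For at least a quarter of $P$, $d_hx$ is far for all $h\ne j$.* For each such $h$, the average of $F(d_hx)$ is at most $1/8$. So $d_hx$ fails to be far on at most a quarter of $P$.
2. *For at least a fraction $\beta$ of $P$, all three $d_hx$ are near.* The function $\cos^{2J}(\pi d_1x)\cos^{2J}(\pi d_2x)$ has nonnegative Fourier coefficients and constant coefficient at least $4\beta$. Its average is therefore at least $2\beta$. Its value is at most $\beta$ unless $\|d_1x\|,\|d_2x\|\le\eta/2$.

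Expose the coordinates of $\theta$ one at a time. Use statement 1 in block $(i,j)$ and statement 2 elsewhere. If the relevant statement holds, shrink $P$ to the subset it describes. Otherwise leave $P$ unchanged and call the coordinate exceptional.

Throughout, $P$ is nonempty and $|P|=\Omega(t)$. Thus more than $K$ coordinates are exceptional with probability $O(t^{-K-1})$. When at most $K$ are, every remaining member has $d_h\theta\in U_{ij}$ for all $h\ne j$. It satisfies (B), with values $-1,-1,2$. □

### 6.2. A template graph

Fix $\theta$ and a scale $L$. We first build a layered graph of *links*, each with a length and a cost.

The *main vertices* are $b_1,\dots,b_{2k}$, with indices modulo $2k$. The vertices $b_p$ and $b_{p+k}$ lie in layer $p$, for $1\le p\le k$. The *main arcs* $b_p\to b_{p+1}$ have length 1 and cost $-1/k$.

For each triple of layers $(p_1,p_2,p_3)$ whose cyclic gaps $(a_1,a_2,a_3)$ are $L$-critical, add a *gadget*. It has its own *auxiliary vertices* $z_h$ in layer $p_h$. Role $h$ in the gadget is played by $z_h$ and by the two main vertices of layer $p_h$. An *$h$-side* goes from a vertex of role $h$ to one of role $h+1$, not both main. Its base cost $\kappa$ is as follows.

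| | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|
| main → auxiliary | 2 | 1 | 0 |
| auxiliary → main | 1 | 2 | 0 |
| auxiliary → auxiliary | −2 | −2 | −2 |

The *type* of a side is the role of its main end. If it has no main end, its type is the role that it does not touch. An *$i$-triangle* consists of a main vertex in role $i$ and the auxiliary vertices in the other two roles. Its three sides have type $i$, and their base costs sum to zero.

Let $\Sigma_p$ be the set of main and auxiliary vertices in layer $p$. For each $\alpha\in\Sigma_p$ and each offset $o$, put a copy $(\alpha,o)$ in layer $p$, identifying $\alpha$ with $(\alpha,0)$. For every $h$-side $\alpha\to\alpha'$ of type $i$, all offsets $o,o'$ and every $\ell\in\{1,\dots,k\}$, put
$$d=\ell-a_h,\qquad\gamma=d\theta+o'-o.$$
Add a link $(\alpha,o)\to(\alpha',o')$ of length $\ell$ and cost $\kappa+\omega_{ih}(\gamma,d)$, provided this cost is finite.

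Add a vertex $\xi_1$ in layer $k+1$ and a vertex $\xi_2$ in layer $0$. For each length $1,\dots,k$, add a link $\xi_1\to\xi_2$ of cost $0$. For each such length and each $\alpha\in\Sigma_p$, add links $\alpha\to\xi_1$ of cost $M_1p$ and $\xi_2\to\alpha$ of cost $-M_1p$.

A link *wraps* if it goes to a lower layer. Replace each link of length $\ell$ by its own path of $\ell$ arcs, with total weight
$$\text{cost}+M_2\,(k\cdot\mathbf 1[\text{the link wraps}]-\ell).$$
Take $M_1$ sufficiently large, and then $M_2$ sufficiently large. A cycle that has length $k$ and wraps once has weight equal to its cost. The main arcs have total weight $-2$.

**Lemma 4.** *This graph is contained in a complete directed graph $H$ with loops and weights $f_H$ such that:*

1. *no closed walk of length at most $k$ is negative;*
2. *any $\alpha\in\Sigma_p$ and $\alpha'\in\Sigma_{p'}$ with $p\ne p'$ occupy positions $p$ and $p'$ of a closed walk of length $k$ and weight zero.*

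*The order of $H$ and its weights are bounded in terms of $k$.*

*Proof.* We first check that no short cycle of the constructed graph is negative. Every cycle wraps at least once. By the choice of $M_2$, only cycles that wrap once and have length $k$ need attention.

If such a cycle uses $\xi_1\to\xi_2$, it next enters a layer $p$ and later leaves a layer $p'\ge p$ for $\xi_1$. Its cost is zero if $p=p'$. Otherwise it is positive by the choice of $M_1$.

Any other such cycle makes exactly one turn through layers $1,\dots,k$. Its values $d$ therefore sum to zero, and so do its values $\gamma$, with $d=\gamma=0$ on main arcs. In the rest of this check, "main" and "auxiliary" include the copies.

Suppose the cycle has two consecutive auxiliary vertices. The three sides touching them make a full turn, so they form the whole cycle. If it has a main vertex, its cost is nonnegative by (4). Otherwise its sides have three different types. Then all $\gamma$ vanish by (P), and the cost is $-6+6=0$.

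In the remaining case the cycle consists of main arcs and *ears*, which have the form main → auxiliary → main. It has an ear, since the main arcs form a single cycle of length $2k$. An ear through a vertex of role 2 costs at least $4-2=2$. Any other ear costs at least $1-2=-1$ and advances more than $k/2$ layers, so there is at most one of these.

If an ear of the first kind occurs, the ears cost at least 1 in total. Otherwise there is just one ear. Its two sides have different types, so both values $\gamma$ vanish by (P), and it costs 5. The main arcs cost at least $-1$ in total. This finishes the check.

Add all missing arcs with a large weight. Then treat the pairs $\alpha,\alpha'$ one at a time, ordered so that the cyclic gap $a$ from $p$ to $p'$ is at most $k/2$. Let $\mu$ be the least weight of a path from $\alpha$ to $\alpha'$ with at most $a$ arcs in the current graph.

If $a>1$, add a new path from $\alpha$ to $\alpha'$ with exactly $a$ arcs and weight $\mu$. Then add a new return path with $k-a$ arcs and weight $-\mu$. By the definition of $\mu$, neither step creates a negative short cycle, and property 2 now holds for this pair. Finally add all missing arcs and loops with a large weight.

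For fixed $k$, only finitely many graphs arise as $\theta$ and $L$ vary. This gives the last statement. □

For a sequence $y$ of $k$ vertices of $H$, write $f_H(y)$ for the weight of the corresponding closed walk.

**Lemma 5.** *Let $y$ be uniform in $\Sigma_1\times\dots\times\Sigma_k$. There is a real function $\Psi$, bounded in terms of $k$, such that $\mathbb E[\Psi(y)f_H(y)]=-1$ and the following holds. For every set $B$ of three layers, $\Psi_B(y_B):=\mathbb E[\Psi(y)\mid y_B]$ is negative only if $B$ carries a gadget and $y_B$ is one of its $i$-triangles, for some $i$.*

*Proof.* We prescribe consistent signed distributions on sets of at most three layers. Two layers are *close* if their cyclic distance is less than $L$. On a close pair, use the uniform distribution on the two pairs of main vertices that have that same distance on the $2k$-cycle. On any other pair, use the uniform distribution on all four pairs of main vertices.

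Three layers contain exactly two close pairs precisely when they carry a gadget. If they contain zero, one or three close pairs, choose main vertices uniformly subject to the restrictions of the close pairs. This has the required marginals. Here we use that three pairwise close layers lie in an interval of length less than $L$.

For a gadget, let $x_1,x_2,x_3$ be $b_{p_1},b_{p_1+a_1},b_{p_1+a_1+a_2}$, and let $x'_h$ be the other main vertex in the layer of $x_h$. Assign the following masses:

- $1/4$ to each of $(x_1,x_2,x_3)$ and $(x_1',x_2',x_3')$;
- $1/4$ to each edge of the hexagon $x_1x_2x_3x_1'x_2'x_3'$, completed by the auxiliary vertex of the remaining role;
- $-1/4$ to each of the six $i$-triangles, $i=1,2,3$;
- $1/2$ to $(z_1,z_2,z_3)$.

Every pair containing an auxiliary vertex receives total mass zero. The pairs of main vertices receive the prescribed masses.

Let $\Psi_B$, for $|B|\le3$, be the densities of these distributions and their marginals with respect to the uniform measure. Set
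$$\Psi=\sum_{|B|\le3}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\Psi_{B'}.$$
By consistency, each inner sum vanishes when averaged over any one coordinate of $B$. Möbius inversion then gives $\mathbb E[\Psi\mid y_B]=\Psi_B$. Consecutive layers are close, so each main arc has mass $1/2$. Hence $\mathbb E[\Psi f_H]=-1$. □

### 6.3. Proof of Theorem 4

Suppose a factorization has $R\le n^3\log k/(400C_0)$ members. We keep $k$ fixed and let $n\to\infty$. Constants may now depend on $k$, and $\tilde O$ also hides powers of $\log n$.

**Step 1: a list for each function.** Put $t=\lceil\log^2n\rceil$. Branch in each $S_s$, stopping at the kernel of a $t$-sunflower or at a partial sequence of size four. This gives $\tilde O(1)$ *leaves* that cover $S_s$. Fix a $t$-sunflower for each leaf of size at most three. Let $V_s$ contain all vertices of the leaves and of these sunflowers, so that $|V_s|=\tilde O(1)$.

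A set of three vertices is *popular* if it lies in more than $n^{0.1}$ of the sets $V_s$. There are $\tilde O(n^{2.9})$ popular sets. Let $T_s$ consist of the critical marked triples, of any scale, that are given by leaves of size three and whose vertex sets are not popular.

By Lemma 3, Markov's inequality and Chernoff's bound, we can fix $\theta$ and the colours with two properties. First, the lists $T_s$ have at most $2C_0R$ survivors in total. Second, every fixed sunflower has $\Omega(t)$ members whose vertices outside the kernel are all free.

Choose a scale $L$ for which at most $8C_0R/\log k\le n^3/50$ survivors are $L$-critical. Let $\mathcal F$ consist of these survivors and all marked triples on popular sets. For large $n$, $|\mathcal F|\le n^3/36$.

**Step 2: many cycles avoid $\mathcal F$.** We use the Lovász local lemma [17]. Suppose that events $E$, determined by independent variables, satisfy $\Pr E\le x_E\prod_{E'}(1-x_{E'})$, where $0\le x_E<1$ and the product runs over the other events sharing a variable with $E$. Then, with probability at least $\prod_E(1-x_E)$, no event occurs.

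Take a uniform sequence in $V^k$. For each starting position and each choice of gaps, consider the event that the marked triple read there belongs to $\mathcal F$. The events with a given starting position have total probability at most $1/36$. Those sharing a variable with a given event therefore have total probability at most $1/4$. The lemma applies with $x_E=2\Pr E$, and no event occurs with probability at least $(17/18)^k$. So at least $2^{-k-1}n^k$ sequences have distinct entries and contain no member of $\mathcal F$. Call them *clean*.

**Step 3: a small box.** Choose disjoint random sets $W_1,\dots,W_k\subseteq V$ of size $N=\lfloor n^{0.01}\rfloor$, with union $W$. Let $\mathcal B$ be the set of clean sequences in $W_1\times\dots\times W_k$. With probability at least $2^{-k-2}$, we have $|\mathcal B|\ge2^{-k-2}N^k$. With probability $1-o(1)$, the following also hold.

- **(W1)** $|V_s\cap W|\le3$ for all $s$.
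- **(W2)** Equality holds in (W1) for at most $N^{3.1}$ indices $s$.
- **(W3)** Let $X=V_s\cap W$ and $X'=V_{s'}\cap W$ have size three, let $u\in X$, and let $v\in(V_s\cap V_{s'})\setminus W$. If $(X\setminus\{u\})\cup\{v\}$ is not popular, then $u\in X'$.

The expected number of violations of (W1) is $\tilde O(N^4/n)$. The expected number of indices counted in (W2) is $\tilde O(N^3)$.

For a violation of (W3), there are $\tilde O(n^3)$ choices of $(s',X',v)$. If $X\setminus\{u\}$ has $j\le2$ vertices outside $X'$, it can be chosen in $O(n^j)$ ways. There are then at most $n^{0.1}$ choices of $s$ and $\tilde O(1)$ choices of $u$. Since $4+j$ distinct vertices must fall in $W$, the expected number of violations is $\tilde O(n^{-0.9}N^6)=o(1)$. Fix sets $W_p$ with all the stated properties.

Ignore the functions that vanish on $\mathcal B$, and scale the others to have maximum 1 on $\mathcal B$. By (W1), no member of $S_s\cap\mathcal B$ extends a leaf of size four. Call $s$ *shallow* if some member of $S_s\cap\mathcal B$ extends a leaf of size at most two. Otherwise all these members extend the same leaf $X_s$ of size three. Indeed, its vertex set must be $V_s\cap W$, and a vertex of $W_p$ can only occupy position $p$. Let $B_s$ be the set of positions of $X_s$.

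**Step 4: labelling the box.** Take $H$ and $\Psi$ for the chosen $\theta$ and $L$. Give each $u\in W_p$ an independent uniform label $\varphi(u)\in\Sigma_p$. For $s$ not shallow, put
$$E_s=\sum_{c\in\mathcal B}g_s(c)\big(\Psi(\varphi(c))-\Psi_{B_s}(\varphi(X_s))\big).$$
Conditionally on $\varphi(X_s)$, the terms are bounded and have mean zero. Two terms are independent unless their cycles share a vertex outside $X_s$. Thus $\mathbb E E_s^2=O(N^{2k-7})$, and (W2) gives $\mathbb E\sum_s|E_s|=O(N^{k-0.4})$.

In the same way, $\sum_{c\in\mathcal B}\Psi(\varphi(c))f_H(\varphi(c))$ has mean $-|\mathcal B|$ and variance $O(N^{2k-1})$. We can therefore fix $\varphi$ on $W$ so that
$$\sum_s|E_s|=o(N^k),\qquad\sum_{c\in\mathcal B}\Psi(\varphi(c))f_H(\varphi(c))=-|\mathcal B|+o(N^k).\tag{5}$$

**Step 5: labelling the other vertices.** Call a non-shallow $s$ *negative* if $\Psi_{B_s}(\varphi(X_s))<0$. By Lemma 5, $X_s$ then gives an $L$-critical triple $\tau_s$ whose labels form an $i$-triangle. This triple lies on a clean cycle, so it is not in $\mathcal F$. It therefore belongs to $T_s$ and does not survive. Choose $\tau'_s\in T_s$ that $i$-cancels it.

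The new vertices of $\tau_s'$ lie outside $W$, by (W1). Label those of colours $\xi_1,\xi_2,\xi_3$ by $\xi_1,\xi_2,b_1$, respectively. If a new vertex $v$ of colour $(h,o)$ replaces $u$, label it $(\varphi(u),o)$.

These assignments are consistent. Suppose $v$ replaces $u$ in $\tau_s$ and $u'\ne u$ in $\tau_{s'}$. By (W3), both $u$ and $u'$ belong to both triples. At least one of them has an auxiliary label, so the two triples are mapped into the same gadget. The colour of $v$ shows that $u$ and $u'$ have the same role there. They are then two vertices of $\tau_s$ in the same set $W_p$, which is impossible.

For every shallow or negative $s$, we now have a fully labelled leaf of size at most three. Its labels occupy the corresponding positions of a closed walk in $H$ of length $k$ and weight zero. For shallow $s$ this is Lemma 4. For negative $s$, take the leaf that gives $\tau'_s$. In case (A), the walk consists of three links through $\xi_1$ and $\xi_2$. In case (B), it consists of three links on copies of the $i$-triangle. In both cases it wraps once and has cost zero.

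The sunflower of this leaf has $\Omega(t)$ members whose vertices outside the kernel are still unlabelled. This is because only non-free vertices have been labelled outside $W$, and $W$ meets $V_s$ in at most three vertices.

Label all remaining vertices independently and uniformly by vertices of $H$. Each of these members is mapped onto the required walk with probability at least $|V(H)|^{-k}$, independently of the others. Since $Re^{-\Omega(t)}=o(1)$, some labelling succeeds for all shallow and negative $s$.

**Step 6: the contradiction.** Put $f_{uv}=f_H(\varphi(u),\varphi(v))$. By Lemma 4, $f$ is admissible, so it has a representation (3). By Step 5, $\lambda_s=0$ for every shallow or negative $s$. For the other indices, $\Psi_{B_s}(\varphi(X_s))\ge0$. They also have $\lambda_s=O(1)$, because $g_s$ takes the value 1 and $f$ is bounded. Hence
$$\sum_{c\in\mathcal B}\Psi(\varphi(c))f(c)=\sum_s\lambda_s\sum_{c\in\mathcal B}g_s(c)\Psi(\varphi(c))\ \ge\ -O(1)\sum_s|E_s|=-o(N^k).$$
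This contradicts (5), since $|\mathcal B|\ge2^{-k-2}N^k$.

Thus every factorization for the complete graph has more than $n^3\log k/(400C_0)$ members when $n$ is large in terms of $k$. Applying Lemma 1 to the complete graph on $\lfloor n/2\rfloor$ vertices proves the theorem. □

## 7. Conclusions

The doubling formulation attains the cycle bound with $O(n^3\log k)$ variables, replacing the factor $k$ of PIEF by $\log k$ on dense graphs. Among weight-independent formulations that dominate the cycle formulation, its worst-case size is optimal up to an absolute constant when $k\ge3$ and $n\ge n_0(k)$. It is optimal up to a factor $O(\log k)$ for all $3\le k\le n/4$. For fixed $k\ge3$ and $n\le m\le n^2$, the reduced PIEF with vertices in degree order has optimal worst-case size, up to a factor depending on $k$.

Our lower bounds use general nonnegative weights and say nothing about models designed for unit weights only. We have not treated chains from altruistic donors or run computational experiments. It remains open whether the factor $\log k$ is needed when $k$ is a power of $n$, and how the optimal size depends on $k$ in sparse graphs.
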